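# A Short Proof for Learning-Augmented Online Convex Optimization with Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem on LA-COCO, an algorithm that uses constraint predictions in online optimization with strongly convex costs and adversarial constraints. The proof charges each prediction only for its violation at the comparator. In this measure the zero prediction is perfect, so the prediction-free baseline becomes a special case and needs no analysis of its own. One inequality then gives the regret bound, the baseline bound and, by a sign check, the conditional logarithmic violation bound. The cost of mixing the two policies is a Riemann sum. We obtain all four parts of the theorem for the original algorithm and parameters, with explicit constants at every horizon. An example shows that a convention about the last prediction, used implicitly in the original proof, is necessary.

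## 1 Introduction

In constrained online convex optimization, a learner must act before seeing the current cost and constraint. It aims to keep both its regret and its cumulative constraint violation (CCV) small. For strongly convex costs, Sinha & Vaze (2024) run gradient descent with a penalty proportional to the violation so far. They obtain $O(\log T)$ regret and $O(\sqrt{T\log T})$ CCV, and the CCV drops to $O(\log T)$ when the regret is non-negative.

The paper *Learning-Augmented Online Convex Optimization with Adversarial Constraints* (Anonymous), called the source below, adds predictions to this scheme. Its algorithm, LA-COCO, uses Hedge to mix a prediction-free sub-policy A with a sub-policy B that also penalizes the predicted next constraint. Its main result, Theorem 1, bounds the regret and CCV of B and the CCV of the mixture. The only proof we know is the source's, which uses seven lemmas and quotes the regret theorem for Hedge.

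**Table 1:** The two proofs of Theorem 1.

| Task | Source | This paper |
|---|---|---|
| Analyze B | Its Lemmas 1, 2, 3 and 6 | One sum, bounded from both sides |
| Extract the CCV of B | Roots of a quadratic (its Lemma 9) | A sign check |
| Analyze A | A second gradient and regret calculation (its Lemma 8(a)) | Substitute the zero prediction |
| Mix A and B | The quoted Hedge theorem (its Lemma 7(i)) | A Riemann sum |

The simplification has three parts.

- **One policy to analyze.** The source passes at once to the uniform prediction error, under which the zero prediction can be very poor. We keep the predicted violation at the comparator, which vanishes for the zero prediction. The inequality for B then covers A.
- **No quadratic to solve.** We write this inequality as a sum of two terms, each of which turns negative once the CCV passes an explicit threshold (Lemma 1).
- **No experts theorem.** The weight on B is a function of the gap between the two violation counters. The mixture's excess violation is therefore bounded by a Riemann sum of that function (Lemma 2).

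The telescoping step is that of Hazan et al. (2007). Absorbing the gradient term into the squared violation is due to Sinha & Vaze (2024). The view of two-expert regret as a discrete integral appears in Harvey et al. (2020). We carry out each of these steps in full. The source's separate results for general convex costs are not treated here.

Sections 2 and 3 recall the model and the algorithm, Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs, and Appendix B discusses earlier work.

## 2 Problem Setup

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex with diameter $D>0$. In round $t=1,\dots,T$ the learner plays $x_t\in\mathcal X$. It then sees a cost $f_t$, a constraint $g_t$, and a prediction $\hat g_{t+1}$ of the next constraint. Write $h^+=\max(h,0)$ and

$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad \mathrm{CCV}_T=\sum_{t=1}^T g_t^+(x_t).$$

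The uniform prediction errors are $\varepsilon_t=\sup_{x\in\mathcal X}|g_t(x)-\hat g_t(x)|$, and $\eta_T=\sum_{t=1}^T\varepsilon_t$. All arguments concern the realized sequence of functions, so they allow an adaptive adversary.

**Assumptions.** These are the four assumptions of the source.

**Assumption 1.** Each $f_t$ and $g_t$ is convex and $G$-Lipschitz.

**Assumption 2.** The set $\mathcal X^\star=\{u\in\mathcal X: g_t(u)\le0 \text{ for all } t\le T\}$ is non-empty.

**Assumption 3.** For some $\alpha>0$, all $t$, and all $x,y\in\mathcal X$,
$$f_t(y)\ge f_t(x)+\langle\nabla f_t(x),y-x\rangle+\tfrac\alpha2\|y-x\|^2 .$$

**Assumption 4.** Each prediction is convex and $G$-Lipschitz.

As in the source, the subgradients chosen for these functions and their positive parts have norm at most $G$. Subgradients of sums are taken term by term.

**Prediction error at the comparator.** Put

$$p_t=\hat g_{t+1}^{\,+},\qquad \rho(u)=\sum_{t=1}^T p_t(u).$$

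If $u\in\mathcal X^\star$ and $t<T$, then $g_{t+1}(u)\le0$, so $p_t(u)\le\varepsilon_{t+1}$. Hence

$$\rho(u)\le\eta_T+p_T(u). \tag{1}$$

**The last prediction.** The function $\hat g_{T+1}$ concerns a round that is never played, and $\eta_T$ does not measure it. The source's proof takes $g_{T+1}$ to be non-positive at the comparator (its Appendix A.3) and $\varepsilon_{T+1}\le2GD$ (its Appendix A.10). We use only the following consequence of that convention, and only where stated:

$$p_T(u)\le 2GD\quad\text{for some }u\in\mathcal X^\star. \tag{2}$$

Condition (2) holds if no last prediction is issued, that is, if $\hat g_{T+1}=0$. By Lipschitz continuity it also holds whenever $\hat g_{T+1}$ is non-positive somewhere in $\mathcal X$. Proposition 1 shows that the source's conditional bounds fail if the last prediction is unrestricted.

## 3 Algorithm

We recall LA-COCO with the source's parameters for strongly convex costs:

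$$L=\frac{G^2\ln(eT)}{\alpha},\qquad V=64L,\qquad \gamma=\frac1{GD}\sqrt{\frac{\ln2}{T}}.$$

### 3.1 Sub-policies

Sub-policy B starts from any $x_1\in\mathcal X$ and $Q(0)=0$. With $\Pi_{\mathcal X}$ the Euclidean projection, it computes

$$\begin{aligned}
Q(t)&=Q(t-1)+g_t^+(x_t),\\
\hat f_t&=Vf_t+2Q(t)\,(g_t^++p_t),\\
x_{t+1}&=\Pi_{\mathcal X}\Big(x_t-\frac{\nabla\hat f_t(x_t)}{V\alpha t}\Big).
\end{aligned} \tag{3}$$

Sub-policy A runs its own copy of (3) with every prediction replaced by zero. Superscripts distinguish the two runs, so $\mathrm{CCV}^{(i)}_T=Q^{(i)}(T)$ for $i\in\{A,B\}$.

### 3.2 Hedge meta-algorithm

The learner plays

$$x_t^{\mathrm{Hedge}}=w_A(t)\,x_t^{(A)}+w_B(t)\,x_t^{(B)},\qquad w_i(t)\propto e^{-\gamma Q^{(i)}(t-1)},$$

where the two weights sum to one. This is Hedge with uniform initial weights, learning rate $\sqrt{(\ln 2)/T}$ and losses $g_t^+(x_t^{(i)})/(GD)$.

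## 4 Theoretical Results

### 4.1 Supporting lemmas

For a run of (3), define $\mathrm{Bonus}_T=\sum_{t=1}^T2Q(t)\,p_t(x_t)\ge0$.

**Lemma 1 (Sign inequality).** *Run (3) under Assumptions 1–4 and write $Q=Q(T)$. For every $u\in\mathcal X^\star$,*

$$V\,\mathrm{Regret}_T(u)+\mathrm{Bonus}_T\;\le\;\frac{(16L)^2-Q^2}{4}+\frac{Q\,\big(4\rho(u)-Q\big)}{2}. \tag{4}$$

See Appendix A.1.

**Lemma 2 (Cost of mixing).** *Under Assumption 1,*

$$\mathrm{CCV}_T^{\mathrm{Hedge}}\le\min\big\{\mathrm{CCV}_T^{(A)},\,\mathrm{CCV}_T^{(B)}\big\}+GD\sqrt T.$$

See Appendix A.2.

### 4.2 Theorem 1: Guarantees for strongly convex costs

The source's *prediction compensation event* $\mathcal E$ says that, for sub-policy B, the left side of (4) is non-negative for every $u\in\mathcal X^\star$.

**Theorem 1.** *Under Assumptions 1–4, the following hold for every $T\ge1$.*

*(i) Regret of B. For every $u\in\mathcal X^\star$,*
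$$V\,\mathrm{Regret}^{(B)}_T(u)\le VL+2Q^{(B)}(T)\,\eta_T.$$

*(ii) CCV of B. On $\mathcal E$, we have $\mathrm{CCV}_T^{(B)}\le\max\{16L,\,4\rho(u)\}$ for every $u\in\mathcal X^\star$. In particular, with convention (2),*
$$\mathrm{CCV}_T^{(B)}\le16L+4\eta_T+6GD.$$

*(iii) Unconditional CCV of Hedge.*
$$\mathrm{CCV}_T^{\mathrm{Hedge}}\le12\sqrt{LGDT}+GD\sqrt T.$$

*(iv) Conditional CCV of Hedge. On $\mathcal E$, with convention (2),*
$$\mathrm{CCV}_T^{\mathrm{Hedge}}\le\min\big\{16L+4\eta_T+6GD,\;12\sqrt{LGDT}\big\}+GD\sqrt T.$$

See Appendix A.3.

**Remark 1 (Comparison with the source).** Since $LGDT=G^3DT\ln(eT)/\alpha$, parts (i)–(iv) imply equations (20)–(23) of the source, which make up its Theorem 1. Part (i) has $\eta_T$ in place of $\eta_T+2GD$. Parts (iii) and (iv) make the constants explicit. The first bound in (ii) is also stronger: on $\mathcal E$, the CCV of B is at most $16L$ whenever some feasible point satisfies all predicted constraints, however large $\eta_T$ is.

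### 4.3 Sharpness

The following example is not needed for the proof.

**Proposition 1.** *For every $T\ge100$ there is an instance satisfying Assumptions 1–4, with $G=2$, $D=\alpha=1$ and $\eta_T=0$, on which A, B and Hedge all have CCV equal to $8\sqrt{T\ln(eT)}$. If $\hat g_{T+1}$ is unrestricted, it can be chosen so that $\mathcal E$ holds.*

See Appendix A.4. Thus the dependence on $T$ in (iii) is tight for this algorithm, and convention (2) cannot simply be dropped from (ii) or (iv).

## 5 Conclusion

The strongly convex guarantees of LA-COCO follow from one telescoping sum and two Riemann sums. The main saving comes from measuring predictions at the comparator, where ignoring them incurs no error. The uniform error $\eta_T$ enters only at the end, through (1).

## References

M. Abdullah, G. Iosifidis, S. E. Elayoubi, and T. Chahed. Constrained online convex optimization with memory and predictions. arXiv:2603.21375, 2026.

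D. Anderson and D. J. Leith. Learning the best expert efficiently. arXiv:1911.04307, 2019.

Anonymous. Learning-augmented online convex optimization with adversarial constraints. Manuscript under double-blind review.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa. Optimal anytime regret with two experts. arXiv:2002.08994, 2020.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

J. Lekeufack and M. I. Jordan. An optimistic algorithm for online convex optimization with adversarial constraints. arXiv:2412.08060, 2024.

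M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

D. Sarkar, S. Mukhopadhyay, and A. Sinha. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv preprint, 2025.

D. Sarkar and A. Sinha. A geometric approach to constrained online learning. arXiv:2605.21107, 2026.

A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *Advances in Neural Information Processing Systems*, 37, 2024.

## A Proofs

### A.1 Proof of Lemma 1 (Sign inequality)

We bound $S=\sum_{t=1}^T\big(\hat f_t(x_t)-\hat f_t(u)\big)$ from both sides.

Let $s_t=\nabla\hat f_t(x_t)$ and $d_t=\|x_t-u\|^2$. Projection does not increase the distance to $u$, so $d_{t+1}\le\|x_t-u-s_t/(V\alpha t)\|^2$. Use the $V\alpha$-strong convexity of $\hat f_t$ and expand this square:

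$$\hat f_t(x_t)-\hat f_t(u)\le\langle s_t,x_t-u\rangle-\frac{V\alpha}2d_t\le\frac{V\alpha}{2}\big((t-1)d_t-t\,d_{t+1}\big)+\frac{\|s_t\|^2}{2V\alpha t}.$$

The distance terms telescope to a non-positive number. Since $Q(t)\le Q$, we have $\|s_t\|\le G(V+4Q)=4G(16L+Q)$. With $\sum_{t\le T}1/t\le\ln(eT)$, this gives

$$S\le\frac{8L}{V}(16L+Q)^2=\frac{(16L+Q)^2}{8}\le\frac{(16L)^2+Q^2}{4}.$$

On the other hand, $g_t^+(u)=0$, so

$$S=V\,\mathrm{Regret}_T(u)+\mathrm{Bonus}_T+\sum_{t=1}^T2Q(t)\big(Q(t)-Q(t-1)\big)-\sum_{t=1}^T2Q(t)\,p_t(u).$$

The first sum is an upper Riemann sum for $\int_0^Q2q\,dq$, so it is at least $Q^2$. The second is at most $2Q\rho(u)$. Therefore

$$V\,\mathrm{Regret}_T(u)+\mathrm{Bonus}_T\le\frac{(16L)^2+Q^2}{4}-Q^2+2Q\rho(u),$$

which is (4). ∎

### A.2 Proof of Lemma 2 (Cost of mixing)

Let $z_t=Q^{(B)}(t)-Q^{(A)}(t)$ and $w(z)=1/(1+e^{\gamma z})$, so that $w_B(t)=w(z_{t-1})$. Convexity of $g_t^+$ gives

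$$\mathrm{CCV}_T^{\mathrm{Hedge}}-\mathrm{CCV}_T^{(A)}\le\sum_{t=1}^Tw(z_{t-1})\,(z_t-z_{t-1}).$$

We have $|w'|=\gamma w(1-w)\le\gamma/4$, and $|z_t-z_{t-1}|\le GD$ by Lipschitz continuity. So the $t$-th term differs from the oriented integral $\int_{z_{t-1}}^{z_t}w$ by at most $\gamma(GD)^2/8$. These integrals add up to $\int_0^{z_T}w$. Since $w>0$, this is at most $\int_0^\infty w=(\ln2)/\gamma$. Hence

$$\mathrm{CCV}_T^{\mathrm{Hedge}}-\mathrm{CCV}_T^{(A)}\le\frac{\ln2}{\gamma}+\frac{\gamma T(GD)^2}{8}=\frac98\,GD\sqrt{T\ln2}\le GD\sqrt T.$$

The same argument applies with A and B exchanged. ∎

### A.3 Proof of Theorem 1

**(i)** Neither side depends on $\hat g_{T+1}$, so we may take $\hat g_{T+1}=0$. Then $\rho(u)\le\eta_T$ by (1). In (4), drop the bonus and the two $-Q^2$ terms, and note that $(16L)^2/4=VL$.

**(ii)** If $Q>\max\{16L,4\rho(u)\}$, both terms on the right of (4) are negative, so $\mathcal E$ fails. This proves the first bound.

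For the second, Assumption 3 gives
$$\alpha\|x-y\|^2\le\langle\nabla f_1(x)-\nabla f_1(y),x-y\rangle\le2G\|x-y\|.$$
So $\alpha D\le2G$, and hence $GD\le2L$. For $u$ as in (2), inequality (1) now yields $4\rho(u)\le4\eta_T+8GD\le16L+4\eta_T+6GD$.

**(iii) and (iv)** Sub-policy A is (3) with zero predictions, so (4) holds for it with $\rho=0$ and $\mathrm{Bonus}_T=0$. Write $Q=Q^{(A)}(T)$ and fix $u\in\mathcal X^\star$. Lipschitz continuity and $g_t^+(u)=0$ give $Q\le GDT$ and $\mathrm{Regret}^{(A)}_T(u)\ge-GDT$.

- If $Q\le16L$, then $Q^2\le16L\cdot GDT$.
- If $Q>16L$, the first term on the right of (4) is negative, so $Q^2/2\le V\cdot GDT$.

In both cases $Q^2\le128LGDT$, so $\mathrm{CCV}^{(A)}_T\le12\sqrt{LGDT}$. Lemma 2 now gives (iii), and together with (ii) it gives (iv). ∎

### A.4 Proof of Proposition 1

Let $\mathcal X=[0,1]$ and $\delta=8\sqrt{\ln(eT)/T}$, which is at most $2$ for $T\ge100$. For $t\le T$ take

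$$f_t(x)=\tfrac12(x-2)^2,\qquad g_t(x)=\hat g_t(x)=\delta x.$$

Then $\mathcal X^\star=\{0\}$, $\eta_T=0$ and $V=256\ln(eT)=4\delta^2T$. Start both sub-policies at $1$.

If a sub-policy has stayed at $1$ through round $t<T$, then $Q(t)=\delta t$. Its surrogate gradient is at most $-V+4\delta^2t<0$, so it stays at $1$ in round $t+1$. Thus A, B and Hedge always play $1$, with CCV $\delta T=8\sqrt{T\ln(eT)}$ and regret $-3T/2$.

Finally, let $\hat g_{T+1}$ be the constant $V/\delta$. This changes no played action and leaves $\eta_T=0$. The last term of $\mathrm{Bonus}_T$ becomes $2VT>3VT/2$, so $\mathcal E$ holds. ∎

## B Related Work

**Adversarial constraints.** The prediction-free surrogate and its analysis are due to Sinha & Vaze (2024), who build on the drift-plus-penalty method of Neely (2010). The Riemann sum in Appendix A.1 is their drift inequality for the quadratic potential. Sarkar & Sinha (2026) obtain logarithmic regret and CCV for strongly convex costs without any sign condition. They use a different algorithm, which projects onto the intersection of all past feasible sets. Their CCV bound depends on the dimension through a theorem on self-contracted curves, and it does not imply Theorem 1.

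**Predictions.** The algorithm, the bonus, the event $\mathcal E$ and the original theorem belong to the source. Our Lemma 1 is its inequality (30), regrouped and with $\rho(u)$ in place of $\eta_T+2GD$. The estimate $p_t(u)\le\varepsilon_{t+1}$ also appears there. We postpone that estimate, which lets the inequality serve both sub-policies. Charging for a comparator's total constraint value is familiar from problems with long-term budgets (Sarkar et al., 2025). Lekeufack & Jordan (2024) and Abdullah et al. (2026) study other ways of using predictions under adversarial constraints.

**Two experts.** Hedge is due to Freund & Schapire (1997), and the bound in Appendix A.2 is the two-expert case of a classical one (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Anderson & Leith (2019) discuss two-expert Hedge in terms of the gap between the experts, and Harvey et al. (2020) express two-expert regret as a discrete integral against that gap. We apply this viewpoint to the two violation counters.
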